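\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mypro}{Proposition}
\newtheorem{myass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Safety Proof for Conformal Perception-Based Control\\ with Lipschitz Sensor Readings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the safety theorem of Yang, Pappas, Mangharam, and Lindemann for sampled-data control from noisy, learned state estimates. Their controller calibrates the estimation error on an $\epsilon$-net and keeps a safe set invariant over one sampling interval with probability at least $1-\alpha$. The original argument passes a cited coverage lemma through two intermediate probabilistic bounds and then relies on a barrier invariance theorem. We give a direct proof that invokes none of these four results. At the minimum of the barrier function, one triangle inequality shows that any exit forces an error on the net above the calibration threshold. A rank count bounds the probability of this event, even when the state depends on the calibration data. The controller and all constants are unchanged. Besides bounded dynamics and Lipschitz bounds, we use two conditions on which the original proof relies tacitly: the interval starts in the safe set, and each sensor reading is Lipschitz-close to a fresh reading at a neighboring net point. Examples show that neither can be dropped.
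\end{abstract}

\section{Introduction}

A controller that works from camera or LiDAR data sees the state only through a learned perception map. Approximation error and sensor noise both corrupt the resulting estimate, and the error distribution is seldom known. A safety guarantee must then rest on samples.

Yang, Pappas, Mangharam, and Lindemann~\cite{yang} gave such a guarantee by combining conformal prediction with measurement robust control barrier functions. Their Theorem~1 bounds by $\alpha$ the probability of leaving the safe set between two control updates. Its proof has several layers. A conformal coverage lemma gives error bounds on a net. These are extended to the workspace \cite[Proposition~1]{yang} and then to a time interval \cite[Lemma~2]{yang}. The last bound yields a differential inequality, from which safety follows by the invariance theory of barrier functions.

In this paper, we argue backwards from a failure. If the trajectory leaves the safe set, then at the instant when the barrier function is smallest, the state is far from the estimate held by the controller. The triggering rule turns this distance into a single error on the net that exceeds the calibration threshold. Probability enters only once, to bound that event.

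Our contributions are as follows:
\begin{itemize}
\item We prove \cite[Theorem~1]{yang}, with the same controller, constants, and probability, in two short steps that use no result from conformal prediction or invariance theory;
\item We state the two conditions that the original proof uses tacitly, a safe start of the interval and Assumption~\ref{ass} on the readings, and show that the statement is false if either is omitted;
\item Under these conditions, the same two steps cover states that depend on the calibration data. Such states arise in closed loop, whereas \cite[Proposition~1]{yang} concerns a fixed state.
\end{itemize}

\section{Related Work}

\textbf{Perception-based control with conformal prediction:} The model, the controller, and the theorem are due to \cite{yang}. So are the four elementary distance bounds that we collect in \eqref{eq:chain}. The construction is reviewed in \cite{survey}, and we know of no other proof of the theorem. Later works such as \cite{waite,jahanshahi} calibrate on whole trajectories and obtain guarantees for different schemes.

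\textbf{Control barrier functions and invariance:} Measurement robust barrier functions and their Lipschitz margin, which opens our proof, come from Dean et al.~\cite{dean}. Related margins for sampled-data systems are studied in \cite{breeden}. Invariance is usually deduced from Nagumo's theorem or a comparison principle \cite{ames,konda}. Konda et al.~\cite{konda} point out that the barrier inequality forces the barrier function to increase outside the safe set. We use this sign information at one minimum point, which is a classical device for differential inequalities.

\textbf{Conformal prediction over several distributions:} Counting ranks is the basic idea of conformal prediction \cite{vovk,tibshirani}, and the reduction to uniform order statistics goes back to the theory of tolerance limits \cite{wilks}. The largest of several conformal thresholds is known to be valid for each source distribution and for fixed mixtures of them \cite{yangjin,doula}. In closed loop, the source is selected after calibration. We handle this by fixing the quantile level first and choosing the worst source afterwards. This observation is elementary, and we claim no priority for it.

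\section{Preliminaries and Problem Formulation}

Norms are Euclidean, and $\lambda$ is Lebesgue measure on $(0,1)$. Throughout, $\beta:\R\to\R$ is strictly increasing with $\beta(0)=0$. All maps and selections are measurable.

\subsection{System Model}

Following \cite{yang}, the plant, the sensor, and the state estimate are
\begin{equation}\label{eq:system}
\dot x=f(x)+g(x)u,\qquad y(t)=p\big(x(t),\delta(x(t),t)\big),\qquad \hat x(t)=\hat q(y(t)),
\end{equation}
with $x\in\R^n$ and $u\in\cU\subseteq\R^m$. The maps $f$ and $g$ are locally Lipschitz, and $\|f(x)+g(x)u\|\le\bar F$ on $\R^n\times\cU$ for some $\bar F>0$. The noise $\delta(x,t)$ has an unknown law $\mathcal D_x$. The sensor map $p$ is $\cL_p$-Lipschitz in $x$, uniformly in $\delta$, and the perception map $\hat q$ is $\cL_{\hat q}$-Lipschitz.

\subsection{The Safety Problem}

The safe set is $\cC:=\{x\mid h(x)\ge0\}$ for a continuously differentiable $h:\R^n\to\R$. The Lie derivatives $L_fh:=\nabla h^\top f$ and $L_gh:=\nabla h^\top g$ and the function $\beta\circ h$ have Lipschitz constants $\cL_{L_fh}$, $\cL_{L_gh}$, and $\cL_{\beta\circ h}$.

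\begin{myprob}\label{prob}
Given $\alpha\in(0,1)$, show that the controller of \cite{yang} keeps $\cC$ forward invariant between two consecutive updates with probability at least $1-\alpha$.
\end{myprob}

\subsection{Calibration via Conformal Prediction}

Let $\{x_j\}$ be a finite $\epsilon$-net of a compact workspace $\mathcal X\supseteq\cC$. Assign to each $z\in\mathcal X$ an index $j(z)$ with $\|z-x_{j(z)}\|\le\epsilon$. A \emph{reading at $x_j$} is $p(x_j,\delta)$ with $\delta\sim\mathcal D_{x_j}$, and its \emph{score} is $\|\hat q(p(x_j,\delta))-x_j\|$. At each net point, draw $N$ independent readings, where
\[
N\ge r:=\lceil (N+1)(1-\alpha)\rceil .
\]
Let $\bar E_j$ be the $r$th smallest score at $x_j$, and put $\bar E:=\max_j\bar E_j$. Samples at different net points need not be independent. As in \cite{yang}, probabilities average over both the calibration data and the runtime noise.

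\section{Safe Perception-Based Control from a Single Rank Count}

We first state how runtime readings relate to calibration readings. We then recall the controller and give its guarantee.

\subsection{Readings on and off the Net}

Let $t_i$ be an update time. Write $\cH_i$ for the history before the reading $y(t_i)$ is taken. It includes the calibration data, the earlier readings, and the trajectory up to $x(t_i)$. When $x(t_i)\in\cC$, put $J:=j(x(t_i))$.

\begin{myass}\label{ass}
Whenever $x(t_i)\in\cC$, there is a random vector $y'$, possibly on an enlarged probability space, such that
\begin{enumerate}
\item[(a)] given $\cH_i$, the vector $y'$ has the law of a reading at $x_J$;
\item[(b)] $\|y(t_i)-y'\|\le\cL_p\epsilon$.
\end{enumerate}
\end{myass}

The proof of \cite[Proposition~1]{yang} uses these two properties for $y'=p(x_J,\delta(x(t_i),t_i))$. It inserts one noise value at both the state and the net point, and applies conformal coverage to the latter. This choice of $y'$ satisfies Assumption~\ref{ass} when the noise is drawn afresh and $\mathcal D_z=\mathcal D_{x_{j(z)}}$. The assumption also allows laws that vary within a cell of the net. For instance, it holds if $\delta(z,t_i)=\varphi(z,w_i)$ with fresh, identically distributed $w_i$, and $z\mapsto p(z,\varphi(z,w))$ is $\cL_p$-Lipschitz for every $w$.

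\subsection{The Sampled-Data Controller and Its Guarantee}

Choose $\Delta>\bar E+(\cL_p\cL_{\hat q}+1)\epsilon$, possibly as a function of the calibration data, and set
\begin{equation}\label{eq:ab}
(a,b):=\big((\cL_{L_fh}+\cL_{\beta\circ h})\Delta,\ \cL_{L_gh}\Delta\big).
\end{equation}

\begin{mydef}[\cite{dean,yang}]
The function $h$ is a measurement robust control barrier function (MR-CBF) with parameters $(a,b)$ if
\[
\sup_{u\in\cU}\big[L_fh(\hat x)+L_gh(\hat x)u+\beta(h(\hat x))-a-b\|u\|\big]\ge0
\]
for every estimate $\hat x$ that a state in $\cC$ can produce.
\end{mydef}

At time $t_i$, the controller selects the input $u(t_i)\in\cU$ closest to a nominal input $u_{nom}(t_i)$ subject to
\begin{equation}\label{eq:constraint}
L_fh(\hat x(t_i))+L_gh(\hat x(t_i))u+\beta(h(\hat x(t_i)))\ge a+b\|u\|.
\end{equation}
It holds this input on $[t_i,t_{i+1})$, where $t_0:=0$ and
\begin{equation}\label{eq:trigger}
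\bar F\,(t_{i+1}-t_i)=\Delta-\bar E-(\cL_p\cL_{\hat q}+1)\epsilon .
\end{equation}
As in \cite{yang}, we take the program to have a solution when $x(t_i)\in\cC$. For compact $\cU$, this follows from the MR-CBF property. If it has no solution at a state outside $\cC$, any input in $\cU$ may be applied. Because of \eqref{eq:trigger}, the state $x(t_i)$ generally depends on the calibration data, and we allow $x(0)$ to do so as well.

\begin{mythm}[{\cite[Theorem~1]{yang}}]\label{thm}
Let Assumption~\ref{ass} hold, and let $h$ be an MR-CBF with the parameters \eqref{eq:ab}. For every nominal control law and every $i$, the controller \eqref{eq:constraint}--\eqref{eq:trigger} keeps $\cC$ forward invariant on $[t_i,t_{i+1}]$ with probability at least $1-\alpha$. That is, the exit event
\[
B_i:=\big\{x(t_i)\in\cC\text{ and }x(t)\notin\cC\text{ for some }t\in[t_i,t_{i+1}]\big\}
\]
has probability at most $\alpha$. In particular, if $x(t_i)\in\cC$ almost surely, then
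\begin{equation}\label{eq:safe}
\Prob\big(x(t)\in\cC,\ \forall t\in[t_i,t_{i+1})\big)\ge1-\alpha .
\end{equation}
\end{mythm}
\begin{proof}
Given in the Appendix.
\end{proof}

This settles Problem~\ref{prob}. The bound of \cite[Proposition~2]{yang} for several intervals follows as well. Since the sampling period is random, we state it for a fixed number of intervals.

\begin{mypro}\label{prop}
Under the hypotheses of Theorem~\ref{thm}, let $x(0)\in\cC$. Then, for every fixed integer $k\ge1$,
\[
\Prob\big(x(t)\in\cC,\ \forall t\in[0,t_k]\big)\ge(1-\alpha)^k .
\]
\end{mypro}
\begin{proof}
Given in the Appendix.
\end{proof}

\section{Examples}

The examples in this section explain the form of Theorem~\ref{thm} and play no part in its proof.

\textbf{Common model:} Take $\dot x=u$ with $\cU=[-1,1]$, $p(x,\delta)=x+\delta$, and $\hat q(y)=y$. Let $h(x)=(16-x^2)/2$, $\mathcal X=\cC=[-4,4]$, and $x(0)=4$. Put $\beta(s)=4-\sqrt{16-2s}$ for $s\le8$ and $\beta(s)=s-4$ for $s>8$, so that $\beta(h(x))=4-|x|$. Then $\cL_{L_fh}=0$, while $\bar F$ and the other Lipschitz constants equal $1$. Choose $\Delta=\bar E+3\epsilon$, which gives $t_i=i\epsilon$. Constraint \eqref{eq:constraint} becomes
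\[
-\hat xu+4-|\hat x|\ge\Delta(1+|u|).
\]
Below, $\bar E\le1$ and $\epsilon$ is small, so $\Delta\le2$. Hence $u=-\operatorname{sign}(\hat x)$ is always feasible, and $h$ is an MR-CBF. For $\hat x>\Delta$ and $u_{nom}\in\cU$, the applied input is
\begin{equation}\label{eq:example}
u=\min\Big\{u_{nom},\ \frac{4-\Delta-\hat x}{\hat x\pm\Delta}\Big\},
\end{equation}
where $\pm$ is the sign of the numerator. Over any fixed number of steps, $x=4+O(\epsilon)$. We take $\alpha=1/2$ and, unless stated otherwise, $u_{nom}=1$.

\textbf{Assumption~\ref{ass} cannot be dropped:} Use a net that omits the point $4$. Let $\delta(x,t)=d(x)$, where $d$ is smooth, vanishes on the net, and has $d(4)=-1$. Then $\bar E=0$ and $\hat x(0)=3$, so \eqref{eq:example} gives $u(0)>0$. The state leaves $\cC$ at once, with probability one. Thus the theorem is false if $\mathcal D_x$ may depend arbitrarily on $x$.

\textbf{The safe start cannot be dropped:} Let the noise be independent across updates, equal to $-1$ with probability $1/4$ and to $0$ otherwise. For $N$ large, $\Prob(\bar E=0)\ge0.9$. On that event, a corrupted reading gives $u=1/3+O(\epsilon)$ and a correct one gives $u=O(\epsilon)$. So $x(t_3)>4$ whenever one of the first three readings is corrupted, and
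\[
\Prob(x(t_3)\notin\cC)\ge0.9\,\big(1-(3/4)^3\big)>1/2 .
\]
Hence $x(0)\in\cC$ alone does not give \eqref{eq:safe} for later intervals.

\textbf{Conditioning does not replace a safe start:} Let $-\delta$ equal $0$, $\sqrt\epsilon$, or $1$ with probabilities $1/4$, $7/10$, and $1/20$, independently across updates. Take $N=1$, with one draw shared by all net points. If $\bar E=0$, set $u_{nom}=0$ before $t_{100}$.

When $\bar E=\sqrt\epsilon$, the value $\delta=-1$ gives $u=1/3+O(\sqrt\epsilon)$ and the other values give $u=O(\sqrt\epsilon)$. In this case, $x(t_{100})\in\cC$ requires that $\delta=-1$ has not yet occurred. Therefore $\Prob(x(t_{100})\in\cC)\le1/4+1/20+0.95^{100}<0.31$.

When $\bar E=0$, the first $100$ inputs are nonpositive and $O(\epsilon)$, so $4-O(\epsilon^2)\le x(t_{100})\le4$. A nonzero noise value at $t_{100}$ then moves the state outward by at least $\epsilon^{3/2}/5$. Hence $\Prob(B_{100})\ge3/16$, and $\Prob(B_{100}\mid x(t_{100})\in\cC)>0.6>\alpha$. The reason is that conditioning on a safe state changes the law of the calibration data. The proof of \cite[Proposition~2]{yang} conditions in this way, and our proof of Proposition~\ref{prop} avoids that step.

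\section{Conclusion}

For a safe start and readings that satisfy Assumption~\ref{ass}, the safety theorem of Yang et al.\ reduces to one triangle inequality and one rank count. Estimation regions over the workspace, their propagation in time, and a general invariance theorem are not needed. The argument also accounts for the dependence of the closed-loop state on the calibration data, without loss in the bound.

\section{Appendix}

\emph{Proof of Theorem~\ref{thm}}: Write $u:=u(t_i)$ and $\hat x:=\hat x(t_i)$. Let $Z:=\|\hat q(y')-x_J\|$ be the score of the reading $y'$ from Assumption~\ref{ass}.

\medskip\noindent\textbf{Step 1: An exit forces $Z>\bar E$.} Suppose that $B_i$ occurs. The function
\[
c(z):=L_fh(z)+L_gh(z)u+\beta(h(z))
\]
has Lipschitz constant $\Lambda:=\cL_{L_fh}+\cL_{L_gh}\|u\|+\cL_{\beta\circ h}$, and \eqref{eq:constraint} says that $c(\hat x)\ge\Lambda\Delta$. So $c\ge0$ within distance $\Delta$ of $\hat x$.

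Let $s$ minimize $h(x(\cdot))$ on $[t_i,t_{i+1}]$. The minimum is negative, so $s>t_i$, and the left derivative $L_fh(x(s))+L_gh(x(s))u$ is at most $0$. Since also $\beta(h(x(s)))<0$, we get $c(x(s))<0$. Going from $x(s)$ to $\hat x$ through $x(t_i)$, $x_J$, and $\hat q(y')$ now gives
\begin{equation}\label{eq:chain}
\Delta<\|x(s)-\hat x\|\le\bar F\,(t_{i+1}-t_i)+\epsilon+Z+\cL_{\hat q}\cL_p\epsilon=\Delta-\bar E+Z,
\end{equation}
by Assumption~\ref{ass}(b) and \eqref{eq:trigger}. Hence $Z>\bar E$.

\medskip\noindent\textbf{Step 2: The rank count.} Let $V_0,\dots,V_N$ be independent and uniform on $(0,1)$, and let $V_{(r)}$ be the $r$th smallest of $V_1,\dots,V_N$. Let $Q_j$ be the quantile function of a score at $x_j$. It is nondecreasing, and $Q_j(V_0)$ has the law of that score, so $Q_j(V_{(r)})$ has the law of $\bar E_j$. By Step~1 and Assumption~\ref{ass}(a), whatever the value of $J$,
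\begin{equation}\label{eq:rho}
\Prob(B_i\mid\cH_i)\le\rho:=\lambda\big\{v\mid \max_jQ_j(v)>\bar E\big\}.
\end{equation}
For each $v$, choose an index $j_v$ that maximizes $Q_j(v)$. This index is not random, and $\bar E\ge\bar E_{j_v}$. Moreover, $Q_{j_v}(v)>Q_{j_v}(V_{(r)})$ implies $v>V_{(r)}$. Therefore
\begin{equation}\label{eq:rank}
\Prob(B_i)\le\mathbb E\rho\le\int_0^1\Prob\big(Q_{j_v}(v)>\bar E_{j_v}\big)\,dv\le\Prob\big(V_0>V_{(r)}\big)=\frac{N+1-r}{N+1}\le\alpha .
\end{equation}
The equality holds because the $N+1$ possible ranks of $V_0$ are equally likely. \qed

\begin{remark}
For a fixed state $x(t_i)$, which is the case treated by \cite[Proposition~1]{yang}, Step~2 is shorter still. Then $Z$ and the $N$ calibration scores at $x_J$ are i.i.d. At most $N+1-r$ of these $N+1$ numbers can strictly exceed $r$ of the others, so $\Prob(Z>\bar E_J)\le\alpha$ by symmetry.
\end{remark}

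\begin{remark}
For fresh noise with arbitrary laws $\mathcal D_z$, take $y'=p(x_J,\delta(x(t_i),t_i))$. Assumption~\ref{ass}(b) holds, and (a) holds up to total variation distance $\eta:=\sup_{z\in\cC}d_{TV}(\mathcal D_z,\mathcal D_{x_{j(z)}})$. This adds $\eta$ to the bound in \eqref{eq:rho}, so the same proof gives $\Prob(B_i)\le\alpha+\eta$.
\end{remark}

\medskip\noindent\emph{Proof of Proposition~\ref{prop}}: Let $S_i$ be the event that $x(t)\in\cC$ on $[0,t_i]$. It is determined by $\cH_i$, and $S_{i+1}=S_i\setminus B_i$. By \eqref{eq:rho}, $\Prob(S_{i+1}\mid\cH_i)\ge(1-\rho)\mathbf 1_{S_i}$. Since $\rho$ depends only on the calibration data, induction shows that $S_k$ has probability at least $(1-\rho)^k$ given these data. Jensen's inequality and \eqref{eq:rank} then give
\[
\Prob(S_k)\ge\mathbb E\big[(1-\rho)^k\big]\ge(1-\mathbb E\rho)^k\ge(1-\alpha)^k ,
\]
as claimed. \qed

\end{document}
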